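# Reproducible but Unpredictable: Assessing and Incentivizing Preference Annotators Who Can Take Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels have no ground truth, and an annotator can copy from a language model much of what her judgment shares with other people's. We study whether a company can verify, and pay for, the part that is her own. Self-consistency monitoring (Liu et al., 2025a) repeats some items and rewards agreement, but a constant answer passes it. We propose to score an annotator by how much better she predicts her earlier labels than the company's model does. We analyze this score against every adaptive strategy that uses a shortcut from a library of complexity $S$ and carries $M$ nats of memory into the audit.

We find a sharp threshold. Faking a label costs the mutual information between two careful judgments of that item. Our score detects shirking whose total cost exceeds $S+M$, using a number of repeated items that does not grow with $S$, $M$ or the batch size. Below the threshold, for the worst library, no audit of a small fraction of the batch detects it. With $N$ labels and $n$ repeats, a linear contract on the score comes within $O(1/n+(S+M)/N)$ of the first-best, and this rate is optimal among all audits and contracts. Finally, an efficient annotator can exceed the threshold unnoticed by efficient tests if and only if one-way functions exist.

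## 1 Introduction

A company that aligns large language models (LLMs) hires people in order to learn preferences that its models cannot already predict. This makes the work hard to check. Two careful annotators may disagree, and an annotator who copies a public reward model may agree with an expert as often as a careful one does.

Liu et al. (2025a) propose to compare the annotator with herself. They repeat $n$ items, pay for agreement, and show that a linear contract loses only $\Theta(1/n)$ relative to observable effort. In their model, the only alternative to careful work is a coin flip. The guarantee fails once the annotator can use a rule such as "choose the longer response," which is free and perfectly consistent. This leaves the underlying question open: can a private judgment be verified when the annotator is free to choose how to fake it?

We answer this question in a model (Section 2) in which the annotator reads items adaptively, may misreport, may use shortcuts, and may memorize any function of her work. We limit only the complexity $S$ of the family of labeling rules and the size $M$ of her memory. Without such limits, no monitor can work. The idea behind the positive result is that careful judgments are both reproducible and unpredictable. Coin flips cannot be reproduced, and shortcuts can be learned.

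Section 3 studies assessment. We define a *self-prediction score* and prove that it is bounded, up to $(S+M)/N$ and sampling noise, by the information in the items that the annotator actually read (Theorem 3.2). A matching attack identifies how much work can be faked (Theorem 3.3). If two careful judgments of an item share $I$ nats, the fraction is $\min\{1,(S+M)/(NI)\}$. The score also certifies effort without any probability model of the annotator's preferences (Proposition 3.4).

Section 4 studies incentives. The gap to the first-best is of order $1/n+(S+M)/N$ (Theorems 4.3 and 4.4). The first term pays for risk, and the second is the rent from shortcuts and memory. The second term is divided by the number of labels, so protection against shortcuts does not call for more audits. When $N\ge n(S+M)$, the rate that Liu et al. obtain against coin flips holds against all strategies.

### 1.1 Related literature

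**Annotation monitoring.** Our starting point is Liu et al. (2025a). Golden questions (Liu et al., 2025b) and sentinel tasks (Yin et al., 2026) use items whose answers the company knows. Peer prediction (Miller et al., 2005; Kong and Schoenebeck, 2019) uses correlation between agents, and we borrow from it logarithmic scores and payment for mutual information. Gao et al. (2019) show that cheap signals undermine peer prediction. Kong and Schoenebeck (2018) and Zhang et al. (2025) respond by conditioning on cheap signals that are elicited or sampled. These methods need peers whose signals remain correlated after conditioning. We have one annotator, whose judgments are independent of everyone else's given the items.

Two works on repeated questioning are close in spirit. Jehiel (2021) studies cheap talk with a sender who forgets the content of a lie. Our annotator chooses what to remember and may use rules that need no recall. Robertson (2026) uses replications of one worker to estimate the information between task and report. We measure information conditional on the task, which is zero for a fixed shortcut.

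**Contract design.** Frick et al. (2023) study convergence to the first-best with finitely many actions, and Liu et al. (2025a) with a scalar effort. We use the utility model of the latter paper and adapt its Cramér–Rao argument for the $1/n$ part of our lower bound. Our agent chooses an entire labeling and recall strategy.

**Information theory and cryptography.** Our tools include universal coding (Shtarkov, 1987) and soft covering (Wyner, 1975; Cuff, 2013). The idea of turning accurate recall into a short description is familiar from random access codes (Nayak, 1999). Hubáček et al. (2016) connect one-way functions to limited randomness in repeated games, in the same spirit as our Theorem 4.5.

## 2 Problem Setup

Fix a batch of $N$ items, each consisting of a prompt and candidate responses. Labels lie in a finite set $\mathcal Z$ with $|\mathcal Z|\ge2$, so ratings and rankings are allowed. Logarithms are natural.

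If the annotator reads item $i$ carefully, she reaches a judgment $Y_i\in\mathcal Z$. If she reads it in a later session, she reaches $Y_i'\in\mathcal Z$. Let $P_i$ be the law of $(Y_i,Y_i')$, with marginals $p_i$ and $p_i'$. Write
$$K_i(y\mid y')=\mathbb P(Y_i=y\mid Y_i'=y'),\qquad K_i'(y'\mid y)=\mathbb P(Y_i'=y'\mid Y_i=y),$$
$$\iota_i=\log\frac{P_i(Y_i,Y_i')}{p_i(Y_i)\,p_i'(Y_i')},\qquad I_i=\mathbb E[\iota_i],\qquad \bar I=\frac1N\sum_{i=1}^N I_i .$$
Thus $I_i$ is the mutual information between the two judgments. A set in a subscript denotes a product law or a subvector, and $p=p_{[N]}$.

**Assumption 2.1.** The pairs $(Y_i,Y_i')$ are independent of each other and of any expert or peer labels that the company holds. The laws $P_i$ are known to both parties, and $P_i(y,y')\ge e^{-L}$ for all $i,y,y'$.

**Example 2.2.** In the model of Liu et al. (2025a), labels are binary, $p_i=p_i'$ is the population preference, and two careful judgments disagree with probability $\delta/2$. That is, $P_i(0,1)=P_i(1,0)=\delta/4$. For $p_i(1)=0.7$ and $\delta=0.02$, the information $I_i$ is about $0.8$ bits.

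### 2.1 Annotator strategy model

There is a labeling session followed by an audit. In the audit, the company presents items $J_1,\dots,J_n$ one at a time, where $1\le n\le N$. It may choose them randomly and adaptively. A *strategy* of the annotator has three parts.

1. A **labeling rule** $\theta$ is a randomized procedure that adaptively reads a set $V\subseteq[N]$ of items, observes $Y_V$, and submits labels $Z\in\mathcal Z^N$. We write $P_\theta$ for the law of $Z$, and $D=\{i\in V:Z_i\ne Y_i\}$ for the set of misreports.
2. A **note** $W$ is any randomized function of the labeling session that takes at most $e^M$ values. Everything else about the session, including its coin flips, is forgotten.
3. An **answering rule** gives the $j$-th audit answer $Z_j'\in\mathcal Z$ as any function of $W$, fresh coins, and $(J_k,Y'_{J_k})_{k\le j}$.

The note and the answering rule may be tailored to $\theta$. The annotator may also draw her strategy at random and remember the draw at no cost. The company's *view* consists of its own information, the labels, the audit items and the answers.

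A *plain* rule reads a fixed set $V$, reports $Y_V$ truthfully, and draws $Z_i\sim p_i$ independently for $i\notin V$. Every plain rule has $P_\theta=p$. The *honest* strategy uses the plain rule with $V=[N]$ and answers $Z_j'=Y'_{J_j}$.

The labeling rule must come from a finite *library* $\Theta$, which contains all plain rules. The company knows the library but not the rule. The *complexity* of the library is $\log\sum_z\max_{\theta\in\Theta}P_\theta(z)$. It is at most $S$ exactly when some distribution $Q$ on $\mathcal Z^N$ satisfies
$$Q(z)\ge e^{-S}P_\theta(z)\qquad\text{for all }z\text{ and }\theta\in\Theta. \tag{1}$$
We fix such a $Q$ and call $B=S+M$ the annotator's *budget*.

Adding $k$ arbitrary rules to the plain ones gives complexity at most $\log(k+1)$. For example, all rules described by programs of at most $b$ bits give complexity at most $(b+1)\log2$. For binary labels, suppose one function from a class of VC dimension $d\le N$ selects the items to read and another labels the rest. Sauer's lemma then gives complexity $O(d\log(eN/d))$.

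## 3 Assessing Annotators Who Can Take Shortcuts

We first explain why agreement alone fails. We then present the new score and show that it reaches the limit of what monitoring can achieve.

### 3.1 Agreement-based monitoring

**Proposition 3.1.** *In Example 2.2, suppose the inspected items are chosen independently of the labels. For each of expert-based and self-consistency monitoring, a strategy with $V=\emptyset$, $M=0$ and $S\le\log2$ gives the agreement variables exactly their honest distribution.*

*Proof.* Against an expert, use the plain rule with $V=\emptyset$. Against self-consistency, label every item $1$. In the audit, answer $1$ with probability $1-\delta/2$, independently across distinct items. ∎

Under any contract written on either set of agreement variables, honest work therefore earns no more than a strategy that reads nothing.

### 3.2 Self-prediction monitoring

> **Algorithm 1: Self-prediction monitoring**
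>
> **Input:** the labels $Z$ and a distribution $Q$ satisfying (1).
>
> For $j=1,\dots,n$, draw $J_j$ independently and uniformly from $[N]$, and collect the answer $Z_j'$.
>
> **Return**
> $$T=\frac1N\log\frac1{Q(Z)}-\frac1n\sum_{j=1}^n\log\frac1{K_{J_j}(Z_{J_j}\mid Z_j')}.$$

The first term is the company's average log loss when it predicts each label from the preceding ones. The second is the log loss when the annotator's repeated answer is used to predict her label.

To describe the effect of misreporting, we need one more quantity. For a map $g:\mathcal Z\to\mathcal Z$ and a label $z$, let $r_i^{g,z}$ be the distribution proportional to $y'\mapsto p_i'(y')K_i(z\mid g(y'))$. Define
$$\gamma_i=\min_g\ \min_{z\ne y}\ D_{\rm kl}\big(K_i'(\cdot\mid y)\,\big\|\,r_i^{g,z}\big).$$
In Example 2.2, $\gamma_i>0$ whenever $I_i>0$ and $p_i(1)\ne1/2$ (Appendix A.1.4). The last condition is needed, since at $p_i(1)=1/2$ reversing both judgments leaves their law unchanged.

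The annotator's *shortfall* counts skipped and misreported items:
$$\Delta=\sum_{i\notin V}I_i+\frac1e\sum_{i\in D}\gamma_i .$$

**Theorem 3.2.** *Under Assumption 2.1, for every strategy there are random variables $\zeta$ and $\xi$ with*
$$\mathbb E[e^{\zeta}]\le1,\qquad \mathbb E[e^{t\xi}]\le\exp\Big(\frac{9L^2t^2}{2n}\Big)\quad\text{for all }t\in\mathbb R, \tag{2}$$
*such that*
$$T\le\bar I-\frac{\Delta}{N}+\frac{B+\zeta}{N}+\xi . \tag{3}$$
*For the honest strategy, $T=\bar I-\zeta/N+\xi$ for some $\zeta$ and $\xi$ satisfying (2).*

The inequality concerns the realized shortfall. It therefore also covers an annotator who shirks only occasionally, or only after seeing certain judgments.

#### Proof sketch of Theorem 3.2

The full proof is in Appendix A.1.1.

**Step 1. Turn the answering rule into a forecast.** Before each audit question, consider what the annotator would answer for every item and every second judgment. These potential answers define a distribution over the whole label vector.

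**Step 2. Count the forecasts.** The forecast depends on the labeling session through the note, which has at most $e^M$ values. It can therefore beat $P_\theta$ by about $M$ nats at most, and $Q$ by about $B$. A change of measure accounts for the judgments already revealed in the audit.

**Step 3. Identify the remainder.** What is left of the score is $\sum_{i\in V}\iota_i$ minus a sum of log likelihood ratios. Each ratio has nonnegative conditional mean, and the mean is at least $\gamma_i$ on a misreported item.

### 3.3 The limit of monitoring

**Theorem 3.3.** *Under Assumption 2.1, for each $\varepsilon>0$ there are $c,\rho>0$, depending only on $\varepsilon$ and $L$, such that the following hold.*

*(a) Consider the test that accepts when $T\ge\bar I-\varepsilon/2$, and let*
$$\alpha=e^{-\varepsilon N/4}+e^{-\varepsilon^2n/(288L^2)}.$$
*The honest strategy is rejected with probability at most $\alpha$. For every strategy,*
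$$\mathbb P(\text{accepted and }\Delta\ge B+\varepsilon N)\le\alpha .$$

*(b) Suppose $F\subseteq[N]$ satisfies $\sum_{i\in F}I_i\le M-\varepsilon N$. For every library, there is a strategy that never reads $F$ during labeling and whose view, under every audit, is within total variation distance $4e^{-cN}$ of the honest view.*

*(c) Suppose instead that $\sum_{i\in F}I_i\le S+M-\varepsilon N$. Then the conclusion of (b) holds for some library of complexity at most $S$ and every audit with $n\le\rho N$.*

When $I_i\equiv I>0$, $n\to\infty$ and $n/N\to0$, the fraction of the batch that can be faked with the worst library is thus
$$\min\Big\{1,\frac{S+M}{NI}\Big\}+o(1).$$
Adaptive auditing, expert labels and peer labels cannot lower this fraction. Part (b) also shows that memorizing labels one by one is not the best attack. The annotator needs only $I_i$ nats for item $i$, which is less than the entropy of its label.

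The next result shows that a high score proves effort even if Assumption 2.1 describes the annotator incorrectly. Here the laws $P_i$ serve only to define $P_\theta$, $Q$ and $T$.

**Proposition 3.4.** *Let the annotator's judgments be arbitrary fixed vectors $y,y'\in\mathcal Z^N$. For every strategy there are $\zeta$ and $\xi$ satisfying (2) such that*
$$T\le\frac1N\sum_{i\in V}\log\frac1{p_i(y_i)}+\frac{B+\zeta}{N}+\xi .$$

For binary labels with uniform $p_i$, each item read adds at most one bit to this bound on $NT$, whatever the annotator's preferences are.

## 4 Incentivizing Annotators Who Can Take Shortcuts

We now ask how much shortcuts and memory cost a company that designs both the audit and the payment.

### 4.1 Principal-agent model

If the wage is $w$, the utilities of the annotator and the company are
$$U_a=G(w)-E(|V|/N),\qquad U_p=\mu(|V\setminus D|/N)-w.$$
The annotator bears the cost of what she reads, and the company values labels that were both read and reported truthfully. As in Liu et al. (2025a), the repeated items carry no separate cost.

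**Assumption 4.1.** Wages lie in $[\underline w,\overline w]$. The functions $G,E,\mu$ are twice continuously differentiable, with $G'>0$, $G''<0$, $E'>0$, $E''\ge0$, $\mu'\ge0$ and $\mu''\le0$. The outside option $U_0$ satisfies $G(\underline w)<U_0+E(0)$ and $U_0+E(1)<G(\overline w)$.

Let $h=G^{-1}$. The *first-best* value is
$$\mathcal C=\max_{\eta\in[0,1]}\Phi(\eta),\qquad \Phi(\eta)=\mu(\eta)-h(U_0+E(\eta)).$$
The function $\Phi$ is strictly concave. Let $\eta^*$ be its maximizer, and let $w^*=h(U_0+E(\eta^*))$.

**Assumption 4.2.** We have $\eta^*>0$, and $\min\{I_i,\gamma_i/e\}\ge\kappa>0$ for all $i$.

If an annotator who reads an item always reports her judgment, as in Liu et al. (2025a), then $D=\emptyset$ and the condition on $\gamma_i$ can be dropped.

A *contract* consists of an audit with at most $n$ questions and a wage that depends on the view. The company does not know how well equipped the annotator is. Her *type* consists of a sublibrary of $\Theta$ containing the plain rules and a memory size in $[0,M]$. The *second-best* value is
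$$\mathcal C_{n,N}=\sup_{\text{contracts}}\ \inf_{\text{types}}\ \inf_{\text{best responses}}\mathbb E[U_p],$$
subject to individual rationality (IR): every type can obtain expected utility at least $U_0$.

In this section and its proofs, $c$ and $C$ denote positive constants that depend only on $L$, $\kappa$, $|\mathcal Z|$ and the objects in Assumption 4.1.

### 4.2 Linear contracts

Set $a=U_0+E(0)-G(\underline w)>0$ and $\beta=(E'(1)+a)/(\kappa G'(\overline w))$.

> **Algorithm 2: Linear self-prediction contract**
>
> **Input:** the labels $Z$ and a base wage $w_0$.
>
> Run Algorithm 1 on the first $N_0=\lceil\eta^*N\rceil$ items, with $\min\{n,N_0\}$ questions and the corresponding marginal of $Q$.
>
> Let $X$ be the score minus $N_0^{-1}\sum_{i\le N_0}I_i$.
>
> **Pay** $w_0+\beta X$, truncated to $[\underline w,\overline w]$.

**Theorem 4.3.** *Under Assumptions 2.1, 4.1 and 4.2, for every library of complexity at most $S$,*
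$$\mathcal C-\mathcal C_{n,N}\le C\min\Big\{1,\ \frac1n+\frac{S+M}{N}\Big\}.$$
*Once $n$ exceeds a constant, Algorithm 2 achieves this bound with a base wage $w_0=w^*+O(1/n)$ that does not depend on $S$ or $M$.*

The proof does not compute the annotator's best response. It uses (3) to show that any strategy at least as profitable as honest work on the scored items reads and truthfully reports all but an $O(1/n+B/N)$ expected fraction of them.

### 4.3 Lower bound

**Theorem 4.4.** *Under the same assumptions, for every library,*
$$\mathcal C-\mathcal C_{n,N}\ge c\min\Big\{1,\ \frac1n+\frac MN\Big\}.$$
*For every $S\ge2\log N$, there is a library of complexity at most $S$ for which*
$$\mathcal C-\mathcal C_{n,N}\ge c\min\Big\{1,\ \frac1n+\frac{S+M}N\Big\}.$$

Linear self-prediction contracts are therefore rate-optimal among all audits and wage rules. The result also tells the company when to stop auditing. Beyond about $N/(S+M)$ questions, more audits do not improve the order of the gap, and only a larger batch does.

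### 4.4 Extensions

**Efficient monitoring.** Any online predictor whose log-loss regret against the library is at most $S$ defines a $Q$ satisfying (1). Algorithms 1 and 2 are efficient whenever such a predictor is. The next result identifies the obstacle to handling all efficient shortcuts.

Let $P_i\equiv P$ have positive dyadic rational entries and mutual information $I>0$. Use uniform audit questions, with $n=n(N)\to\infty$ computable in polynomial time. Say that a pure strategy *evades* the audit if it runs in probabilistic polynomial time in $N$ and no such algorithm distinguishes its view from the honest view with non-negligible advantage.

**Theorem 4.5.** *The following are equivalent.*

1. *One-way functions exist.*
2. *For every $b>0$, some strategy with $V=\emptyset$ and $M=O(N^b)$ evades the audit.*
3. *For some $\varepsilon>0$, a strategy that satisfies $(N-|V|)I\ge M+\varepsilon N$ almost surely for all large $N$ evades the audit.*

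Hence, under the standard cryptographic assumption, efficient monitoring has to restrict the software available to the annotator as well as her memory.

## 5 Conclusion

A private preference can be verified without ground truth or peers, because it is reproducible by its owner and unpredictable to others. The mutual information between two careful judgments determines how much work a given budget of shortcuts and memory can replace. A linear contract on the self-prediction score attains the optimal gap $1/n+(S+M)/N$.

The results are theoretical, and we have not measured $S$ or $M$ for real annotators. The contract theorem needs the laws $P_i$, although the certificate in Proposition 3.4 does not need them to be correct. Two questions remain open here: the best contract when $P_i$ is private, and the exact threshold when both $S$ and $n$ are large fractions of $N$.

## Appendix A: Proofs

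### A.1 Proofs for Section 3

Call $\xi$ *$\sigma$-subgaussian* if $\mathbb E e^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$. We use the following standard facts.

- By Hölder's inequality, the parameters $\sigma$ add under sums, whatever the dependence.
- A martingale with $k$ increments, each conditionally confined to an interval of length $\ell$, is $\ell\sqrt k/2$-subgaussian (Azuma–Hoeffding). So is a centered function of $k$ independent variables, each of which changes it by at most $\ell$ (McDiarmid).
- If $\mathbb Ee^\zeta\le1$, then $\mathbb P(\zeta\ge t)\le e^{-t}$ and $\mathbb E\zeta_+\le1$.

#### A.1.1 Proof of Theorem 3.2

By conditioning on the draw, it suffices to treat a pure strategy with labeling rule $\theta$. Let $\mathcal T$ be the record of the labeling session: the coins used for the labels and the note, the items read, and $Y_V$. Let $R$ be the coins of the answering rule.

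The rule chooses each item before seeing its judgment. Hence, given $\mathcal T$, the variables $Y_i'$ are independent with laws
$$\pi_i=K_i'(\cdot\mid Y_i)\ \text{ for }i\in V,\qquad \pi_i=p_i'\ \text{ for }i\notin V.$$
In particular,
$$\sum_{i=1}^N\log\frac{\pi_i(Y_i')}{p_i'(Y_i')}=\sum_{i\in V}\iota_i. \tag{4}$$

**Step 1. Potential answers.** Fix $j$ and let $A=\{J_1,\dots,J_{j-1}\}$. For $i\notin A$, let $g_i(y')$ be the answer the annotator would give if $J_j=i$ and $Y_i'=y'$. For $i\in A$, let $g_i$ be the constant map equal to the answer she would give if $J_j=i$. All these maps are determined by $(W,R,J_{<j},Y_A')$. Define
$$T_j=\frac1N\log\frac1{Q(Z)}+\frac1N\sum_{i=1}^N\log K_i\big(Z_i\mid g_i(Y_i')\big).$$
The index $J_j$ is uniform given $(\mathcal T,Y',R,J_{<j})$, and $\log K_i\in[-L,0]$. Therefore
$$\xi_0:=T-\frac1n\sum_{j=1}^nT_j\quad\text{is }\frac{L}{2\sqrt n}\text{-subgaussian}. \tag{5}$$

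For this $j$, put
$$q_i(z)=\sum_{y'}p_i'(y')K_i(z\mid g_i(y')),\qquad \widehat Q=\prod_{i=1}^Nq_i,\qquad r_i=r_i^{g_i,Z_i}.$$
Each $q_i$ is a probability distribution, and
$$K_i(Z_i\mid g_i(y'))=q_i(Z_i)\,\frac{r_i(y')}{p_i'(y')}.$$
For $i\in A$ we have $r_i=p_i'$, because $g_i$ is constant. Define
$$\Lambda_j=\log\frac{\widehat Q(Z)}{P_\theta(Z)}-\sum_{i\in A}\log\frac{\pi_i(Y_i')}{p_i'(Y_i')}.$$
Using (1) and then (4),
$$\begin{aligned}
NT_j&\le S+\log\frac{\widehat Q(Z)}{P_\theta(Z)}+\sum_{i\notin A}\log\frac{r_i(Y_i')}{p_i'(Y_i')}\\
&=S+\Lambda_j+\sum_{i\in V}\iota_i-\sum_{i\notin A}\log\frac{\pi_i(Y_i')}{r_i(Y_i')}.
\end{aligned} \tag{6}$$

**Step 2. Counting notes.** Condition on $(R,J_{<j})$, which is independent of $(\mathcal T,Y')$. Write $\widehat Q^{w,v}$ for the distribution $\widehat Q$ when $W=w$ and $Y_A'=v$. Since $Y_A'\sim\pi_A$ given $\mathcal T$,
$$\mathbb E[e^{\Lambda_j}\mid\mathcal T]=\sum_vp_A'(v)\frac{\widehat Q^{W,v}(Z)}{P_\theta(Z)}\le\sum_w\sum_vp_A'(v)\frac{\widehat Q^{w,v}(Z)}{P_\theta(Z)}.$$
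For fixed $w$ and $v$, the last ratio has expectation at most one, because $Z\sim P_\theta$. Thus $\mathbb Ee^{\Lambda_j}\le e^M$. By convexity of the exponential,
$$\zeta:=\frac1n\sum_{j=1}^n\Lambda_j-M\quad\text{satisfies}\quad\mathbb Ee^\zeta\le1.$$

**Step 3. The remaining sums in (6).** We center them in three stages.

First, reveal the labeling coins, and then reveal $(Y_i,Y_i')$ each time an item is read. In this filtration, $\sum_{i\in V}(\iota_i-I_i)$ is a martingale with at most $N$ increments, and $\iota_i\in[-L,L]$. It is therefore $L\sqrt N$-subgaussian.

Second, condition on $(\mathcal T,R,J_{<j},Y_A')$. This fixes every $\pi_i$ and $r_i$, and the terms $\log(\pi_i(Y_i')/r_i(Y_i'))$ for $i\notin A$ are then independent. Each of the functions $\log(\pi_i/p_i')$ and $\log(r_i/p_i')$ varies by at most $L$, since it is either zero or a constant plus a value of $\log K_i$. So the centered sum is $L\sqrt N$-subgaussian. By the definition of $\gamma_i$, the conditional mean of the sum is
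$$\sum_{i\notin A}D_{\rm kl}(\pi_i\|r_i)\ge\sum_{i\in D\setminus A}\gamma_i.$$

Third, condition on $\mathcal T$ alone. Taking $g$ constant shows that $\gamma_i\le L$. Changing one audit index therefore changes $\sum_{i\in D\setminus A}\gamma_i$ by at most $L$, so this sum is $L\sqrt N/2$-subgaussian after centering. Because $j\le N$, its conditional mean is
$$(1-1/N)^{j-1}\sum_{i\in D}\gamma_i\ge\frac1e\sum_{i\in D}\gamma_i .$$

Substituting these three decompositions into (6) gives
$$T_j\le\bar I-\frac\Delta N+\frac{S+\Lambda_j}{N}+\xi_j,$$
where $\xi_j$ is $5L/(2\sqrt N)$-subgaussian. Average over $j$ and use (5). Since $n\le N$, the variable $\xi=\xi_0+n^{-1}\sum_j\xi_j$ is $3L/\sqrt n$-subgaussian. This proves (3).

**The honest strategy.** Take $\zeta=\log(Q(Y)/p(Y))$, so that $\mathbb Ee^\zeta=1$. Then $T=N^{-1}\sum_i\iota_i-\zeta/N+\xi_0$. The claim follows because $N^{-1}\sum_i(\iota_i-I_i)$ is $L/\sqrt N$-subgaussian. ∎

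#### A.1.2 Proof of Theorem 3.3

**Part (a).** By Theorem 3.2, rejecting the honest strategy requires $\zeta\ge\varepsilon N/4$ or $\xi\le-\varepsilon/4$. Accepting when $\Delta\ge B+\varepsilon N$ requires $\zeta\ge\varepsilon N/4$ or $\xi\ge\varepsilon/4$. In each case, (2) bounds the probability by $\alpha$.

**A soft-covering estimate.** We include the standard argument in the form we need. Suppose $\sum_{i\in F}I_i\le B'-\varepsilon N$ and $m\ge e^{B'}/4$. Draw codewords $u(1),\dots,u(m)$ independently from $p_F'$.

In the *codebook experiment*, an index $k$ is uniform on $[m]$ and $Z_F\sim K_F(\cdot\mid u(k))$. For $A\subseteq F$, let $\widetilde H_A$ be the law of $(Z_F,u(k)_A)$ given the codebook. Let $H_A$ be the law of $(Y_F,Y_A')$, and put $\lambda_A=\|\widetilde H_A-H_A\|_1$.

For an outcome $o=(z,v)$, write $H(o\mid u)=K_F(z\mid u)\mathbf 1\{u_A=v\}$. Then $\widetilde H_A(o)$ is the average of the independent variables $H(o\mid u(k))$, each with mean $H_A(o)$. Let $\tau=B'-\varepsilon N/2$. Split each variable according to whether $H(o\mid u(k))\le e^\tau H_A(o)$.

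The average of the parts below this cutoff has variance at most $e^\tau H_A(o)^2/m$. Summing standard deviations over $o$, these parts contribute at most $\sqrt{e^\tau/m}$ to $\mathbb E\lambda_A$. The other parts contribute at most twice their expected total mass, which is
$$2\,\mathbb P\Big(\sum_{i\in F}\iota_i+\sum_{i\in A}\log\frac1{K_i'(Y_i'\mid Y_i)}>\tau\Big).$$
If $|A|L\le\varepsilon N/4$, Hoeffding's inequality now gives
$$\mathbb E\lambda_A\le2e^{-\varepsilon N/4}+2e^{-\varepsilon^2N/(32L^2)}\le4e^{-2cN}, \tag{7}$$
where $2c=\min\{\varepsilon/4,\ \varepsilon^2/(32L^2)\}$.

In the *corrected experiment*, we first draw $Z_F\sim p_F$ and then draw $k$ with probability proportional to $K_F(Z_F\mid u(k))$. The two experiments have the same conditional law of $k$ given $Z_F$. Their $\ell_1$ distance is therefore $\lambda_\emptyset$.

**Part (b).** Take $B'=M$ and $m=\lfloor e^M\rfloor$. The annotator draws the codebook as part of her mixed strategy and uses the plain rule with $V=[N]\setminus F$. Her note is the index $k$ of the corrected experiment. She answers $u(k)_i$ for $i\in F$ and $Y_i'$ otherwise.

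Averaged over the codebook, the codebook experiment gives $(Z_F,u(k))$ exactly the law $P_F$. Hence her labels and all her potential answers are jointly within total variation distance $\mathbb E\lambda_\emptyset/2$ of the honest ones. No audit can increase this distance, and (7) gives the claim.

**Part (c).** Take $B'=S+M$ and $m=\lfloor e^S\rfloor\lfloor e^M\rfloor$. Choose $0<\rho\le\min\{1/2,\varepsilon/(4L)\}$ with binary entropy at most $c$. There are at most $e^{cN}$ sets $A$ of size at most $\rho N$. By (7), we can fix a codebook with
$$\sum_{|A|\le\rho N}\lambda_A\le4e^{-cN}.$$

Let the annotator behave honestly outside $F$ and answer $u(k)_i$ inside $F$. First suppose $(k,Z_F)$ follows the codebook experiment. Condition on the company's coins and side information and on the judgments outside $F$. These have the same law under honest play, and in both cases they are independent of the data on $F$.

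Each possible view now corresponds to a distinct triple $(A,z,v)$, where $A$ is the set of items queried in $F$. Its probability is $\widetilde H_A(z,v)$, compared with $H_A(z,v)$ under honest play. The views are thus at $\ell_1$ distance at most $\sum_{|A|\le\rho N}\lambda_A$. Passing to the corrected experiment adds at most $\lambda_\emptyset$. The total variation distance is at most $4e^{-cN}$.

It remains to implement the corrected experiment within the budget. Write $k=(\ell,w)$ with $\ell\le\lfloor e^S\rfloor$ and $w\le\lfloor e^M\rfloor$. Let rule $\theta_\ell$ read and report $[N]\setminus F$ truthfully, and draw $(w,Z_F)$ from its conditional law given $\ell$. The annotator draws $\ell$ from its marginal law, uses $\theta_\ell$, and keeps $w$ as her note. Since $p$ is a mixture of the laws $P_{\theta_\ell}$, the library consisting of these rules and the plain ones satisfies
$$\sum_z\max_\theta P_\theta(z)=\sum_z\max_\ell P_{\theta_\ell}(z)\le e^S .$$
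∎

#### A.1.3 Proof of Proposition 3.4

Equation (5) still holds, because it uses only the randomness of the audit. Fix $j$ and condition on $(R,J_{<j})$. Since $y'$ is fixed, each value $w$ of the note determines all potential answers. It thus determines a distribution $\widehat K^w(z)=\prod_iK_i(z_i\mid g_i(y_i'))$. Put
$$\Lambda_j=\log\frac{\widehat K^W(Z)\,p_V(y_V)}{P_\theta(Z)}.$$
Then (1) gives $NT_j\le S+\Lambda_j-\log p_V(y_V)$.

Fix the labeling coins and run the rule on $y$. A random vector $Y\sim p$ agrees with $y$ on the resulting set $V$ with probability $p_V(y_V)$. When it does, the rule produces the same labels on $Y$. Averaging over the coins gives
$$\mathbb E\big[\mathbf 1\{Z=z\}\,p_V(y_V)\big]\le P_\theta(z).$$
Hence $\mathbb Ee^{\Lambda_j}\le\sum_w\sum_z\widehat K^w(z)\le e^M$. Take $\zeta=n^{-1}\sum_j\Lambda_j-M$ and $\xi=\xi_0$. ∎

#### A.1.4 Positivity of $\gamma_i$ in Example 2.2

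If $\gamma_i=0$, then by Bayes' rule $K_i(z\mid g(\cdot))$ is proportional to $K_i(y\mid\cdot)$ for some $g$ and $z=1-y$. If $g$ is constant or the identity, this forces $K_i(y\mid\cdot)$ to be constant, so $I_i=0$. If $g$ swaps the labels, it forces $b_0(1-b_0)=b_1(1-b_1)$, where
$$b_0=K_i(1\mid0)=\frac{\delta}{4p_i(0)},\qquad b_1=K_i(0\mid1)=\frac{\delta}{4p_i(1)}.$$
Then either $b_0=b_1$, which means $p_i(1)=1/2$, or $b_0=1-b_1$, which means $I_i=0$. ∎

### A.2 Proofs for Section 4

#### A.2.1 Proof of Theorem 4.3

The flat wage $\overline w$ satisfies IR and has a bounded gap, as does every contract that satisfies IR. It therefore suffices to prove the bound $C\epsilon$ for large $n$, where $\epsilon=1/n+B/N$.

Judgments of unscored items are independent of those of scored items and are never shown in the audit. We may thus regard them as coins of the labeling rule. Inequality (1) is preserved by taking marginals, so Theorem 3.2 applies to the scored items. Note that $N_0\ge\eta^*N$ and $\min\{n,N_0\}\ge\eta^*n$.

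Let $s\in[0,1]$ be the realized fraction of scored items that are skipped or misreported. By Theorem 3.2 and Assumption 4.2,
$$X\le-\kappa s+\xi+\nu,\qquad \mathbb E\xi=0,\quad\mathbb E\xi^2\le C/n,\quad\mathbb E\nu\le C\epsilon, \tag{8}$$
where $\nu=(B+\zeta_+)/N_0\ge0$. Both $|V|/N$ and $|V\setminus D|/N$ are at least $\eta^*(1-s)$.

Let $\psi(x)$ be $w_0+\beta x$ truncated to the wage range, and let $\phi=G\circ\psi$. All estimates below are uniform over $w_0\in[w^*,(w^*+\overline w)/2]$. Each $f\in\{\psi,\phi\}$ is nondecreasing and Lipschitz, and has a bounded second derivative on a fixed neighborhood of zero. Thus $|f'(x)-f'(0)|\le C|x|$ almost everywhere. Integrating gives
$$|f(x+y)-f(x)-f'(0)y|\le C(|x||y|+y^2)\qquad\text{for all }x,y. \tag{9}$$

**Step 1. Shirking loses more than it saves.** If the wage at $-\kappa s$ is not truncated, the choice of $\beta$ gives $\phi(0)-\phi(-\kappa s)\ge(E'(1)+a)s$. If it is truncated, then
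$$\phi(0)-\phi(-\kappa s)\ge G(w^*)-G(\underline w)=E(\eta^*)-E(0)+a.$$
The saving $E(\eta^*)-E(\eta^*(1-s))$ is at most $E'(1)s$ and at most $E(\eta^*)-E(0)$. In both cases, therefore,
$$\phi(-\kappa s)-E(\eta^*(1-s))\le G(w_0)-E(\eta^*)-as. \tag{10}$$

**Step 2. Add the noise.** By (8), (9) and the inequality $Cs|\xi|\le as/2+C'\xi^2$,
$$\phi(X)\le\phi(-\kappa s)+\phi'(0)\xi+\frac a2s+C\xi^2+C\nu.$$
Together with (10), this shows that every strategy satisfies
$$\mathbb E[U_a]\le G(w_0)-E(\eta^*)-\frac a2\,\mathbb Es+C\epsilon. \tag{11}$$

**Step 3. Compare with honest work.** Every type can use the plain rule with $V=[N_0]$ and answer truthfully. This costs at most $E(\eta^*)+E'(1)/N$. By the last part of Theorem 3.2 and (9), it yields
$$\mathbb E[U_a]\ge G(w_0)-E(\eta^*)-C_1/n \tag{12}$$
for a constant $C_1$. Set $w_0=w^*+C_1/(nG'(\overline w))$, which lies in the allowed interval for large $n$. The right side of (12) is then at least $U_0$, so IR holds. Comparing (11) with (12), every best response of every type has $\mathbb Es\le C\epsilon$.

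**Step 4. The company's utility.** By (8) and (9), the expected wage is at most $\mathbb E\psi(\xi+\nu)\le w^*+C\epsilon$. The expected value of the labels is at least $\mu(\eta^*)-\mu'(0)\mathbb Es$. Hence $\mathbb E[U_p]\ge\mathcal C-C\epsilon$. ∎

#### A.2.2 Proof of Theorem 4.4

Fix a contract that satisfies IR. Consider the type with only plain rules and no memory. Take a pure best response, consisting of a set $V$ and an answering rule. Let $\eta=|V|/N$, and let $u=G(w)$ be her random utility from the wage.

IR gives $\mathbb Eu\ge U_0+E(\eta)$. Since $h''$ is bounded below by a positive constant, the company obtains from this type at most
$$\mu(\eta)-\mathbb Eh(u)\le\Phi(\eta)-c\operatorname{Var}(u). \tag{13}$$
If $\eta<\eta^*/2$, the gap is at least $\mathcal C-\Phi(\eta^*/2)>0$ and we are done. Assume from now on that $\eta\ge\eta^*/2$.

**Step 1. The cost of risk.** Consider the deviation that drops each item of $V$ independently with probability $t$ and keeps the same answering rule. It is a mixture of strategies with plain rules. It saves at least $E'(0)\eta t$ in expected effort, so optimality implies
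$$\mathbb E_tu-\mathbb E_0u\le-E'(0)\eta t. \tag{14}$$

Under the deviation, $Z\sim p$. Given $Z$, the $Y_i'$ are independent. Their laws are $(1-t)K_i'(\cdot\mid Z_i)+tp_i'$ for $i\in V$, and $p_i'$ otherwise.

Let $A$ be the set of audited items. The wage is determined by $Z$, the coins and side information used in the audit, and $Y_A'$. The likelihood ratio of this record with respect to $t=0$ is
$$\prod_{i\in A\cap V}(1+tb_i),\qquad b_i=\frac{p_i'(Y_i')}{K_i'(Y_i'\mid Z_i)}-1.$$
At $t=0$, the $b_i$ taken in order of first query form at most $n$ martingale differences, each bounded by $e^L$. Differentiating (14) at zero and applying the Cauchy–Schwarz inequality gives
$$E'(0)\eta\le\Big|\operatorname{Cov}\Big(u,\sum_{i\in A\cap V}b_i\Big)\Big|\le e^L\sqrt{n\operatorname{Var}(u)}.$$
By (13), the gap is at least $c/n$.

**Step 2. The cost of a rent.** Suppose another type can reproduce the law of the same view while reading $k$ fewer items. Her best response then gives her at least $U_0+E'(0)k/N$. Let $\bar\eta$ be her expected reading fraction under that best response. By convexity of $E$, her expected utility from the wage is at least $U_0+E(\bar\eta)+E'(0)k/N$. By Jensen's inequality for $\mu$ and $h$, the company obtains from her at most
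$$\mu(\bar\eta)-h\big(U_0+E(\bar\eta)+E'(0)k/N\big)\le\mathcal C-ck/N. \tag{15}$$

**Step 3. The rent from memory.** Choose $F\subseteq V$ of size $k=\min\{|V|,\lfloor M/\log|\mathcal Z|\rfloor\}$. The type with memory $M$ uses the plain rule for $V\setminus F$. For each $i\in F$, she draws $v_i\sim K_i'(\cdot\mid Z_i)$ and stores it in her note. In the audit, she follows the original answering rule with $v_i$ in place of $Y_i'$. This reproduces the view exactly.

We have $k/N\ge c\min\{1,M/N\}-1/N$. The term $1/N\le1/n$ is absorbed by Step 1, so (15) proves the first claim.

**Step 4. The rent from shortcuts.** Let $m=\min\{N,\lfloor S/(2\log|\mathcal Z|)\rfloor\}$. If $m=0$, then $S/N\le C/n$ and the plain library suffices. Otherwise, we add one rule for each cyclic interval $F\subseteq[N]$ of length $m$, each table $v\in\mathcal Z^F$, and each set $V'\subseteq[N]\setminus F$. The rule draws $Z_F\sim K_F(\cdot\mid v)$ and follows the plain rule for $V'$ outside $F$. This library does not depend on the contract.

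The law of the labels depends only on $(F,v)$, so the new rules have at most $N|\mathcal Z|^m\le e^S$ distinct laws. The law $p$ is a mixture of them. The complexity is therefore at most $S$.

By averaging, some interval $F$ has $|F\cap V|\ge\eta m$. The type with the full library draws $v\sim p_F'$ and uses the rule $(F,v,V\setminus F)$. In the audit, she substitutes $v_i$ for $Y_i'$ on $F\cap V$. This reproduces the view and saves at least $\eta^*m/2$ readings. Applying (15) and combining with the first claim proves the second. ∎

#### A.2.3 Proof of Theorem 4.5

We use two published results. First, one-way functions exist if and only if pseudorandom generators exist, and such generators can have any polynomial stretch (Håstad et al., 1999). Second, if two polynomial-time samplable ensembles are computationally indistinguishable and their total variation distance tends to one, then pseudorandom generators exist (Goldreich, 1990).

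**(1) implies (2).** The labeling rule draws a seed of $\lceil N^b\rceil$ bits. It expands the seed and uses the output to sample $N$ pairs from $P$. It submits the first coordinates, and the note is the seed. In the audit, the annotator recomputes the pairs and answers with the second coordinates. With truly random bits, the view would have exactly the honest law. A distinguisher for the views would therefore break the generator.

**(2) implies (3).** Take $b=1/2$ and $\varepsilon=I/2$.

**(3) implies (1).** Add the strategy's labeling rule to the plain rules, so that $S\le\log2$. For large $N$, we have $\Delta\ge B+\varepsilon N/2$ almost surely. By Theorem 3.3(a), the total variation distance between its view and the honest view tends to one. Both views can be sampled in polynomial time, and they are computationally indistinguishable by assumption. The two cited results then give a one-way function. ∎
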